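\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calo}{\mathcal{O}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Res}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the almost sure stabilization of the Oseen--Stokes equations by internal Stratonovich noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Barbu's theorem on the almost sure exponential stabilization of the Oseen--Stokes system, in a bounded smooth domain of $\rr^2$ or $\rr^3$, by a localized Stratonovich feedback. A weighted sum of squares replaces the theorem of Arnold, Crauel and Wihstutz and gives an explicit sufficient noise intensity. The proof applies whenever Barbu's controller is defined, that is, whenever its dual modes are linearly independent on the control region. The prefactor in the decay estimate is random, and we show that for an unstable system it has to be. As a complement, if the domain is connected, we construct a real stabilizing controller on any nonempty open subset without using that independence.
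\end{abstract}

\section{Introduction and statement of the problem}

Let $\calo\subset\rr^d$, $d=2,3$, be a bounded open set with smooth boundary, let $\calo_0\subset\calo$ be open and nonempty, and let $\nu>0$ and $f,g\in C^2(\overline\calo;\rr^d)$. We study the Oseen--Stokes system with a noise feedback acting in $\calo_0$,
\begin{equation}\label{e:pde}
\begin{aligned}
&dX+\bigl(-\nu\Delta X+(f\cdot\nabla)X+(X\cdot\nabla)g\bigr)dt
=\nabla p\,dt+\one_{\calo_0}\sum_{k=1}^M R_k(X)\circ d\beta_k,\\
&\nabla\cdot X=0\ \text{in }\calo,\qquad X=0\ \text{on }\partial\calo,\qquad X(0)=x.
\end{aligned}
\end{equation}
The $\beta_k$ are independent real Brownian motions, and $\circ$ denotes the Stratonovich differential. When $f=g$ is a steady Navier--Stokes flow, the left-hand side is the linearization about that flow, which may be unstable. The problem is to choose bounded linear operators $R_k$ so that $X(t)$ decays exponentially with probability one.

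Barbu \cite[Theorem 1]{B} solved this problem with operators of finite rank, after treating It\^o noise in \cite{B-Ito}. Earlier, Caraballo and Robinson \cite{CR} had stabilized linear PDEs by Stratonovich noise, and Barbu and Triggiani \cite{BT} had designed deterministic internal controllers for the Navier--Stokes equations.

The proof in \cite{B} has two parts. The first $N$ modes are stabilized by the theorem of Arnold, Crauel and Wihstutz \cite{ACW} (see also \cite{A}): a linear differential system whose matrix has negative trace can be stabilized by skew-symmetric noise. That theorem rests on the Furstenberg--Khasminskii formula and on the large noise limit of invariant measures on the sphere. A later proof, by Damm and Fa\ss bender \cite{DF}, needs only one Brownian motion; it transforms the matrix to one with constant diagonal and analyzes the eigenvalues of the second moment equation asymptotically. The remaining modes are handled in \cite{B} by a change of scalar product, obtained from an operator Lyapunov equation, and by a martingale lemma from \cite{B-Ito}.

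We keep Barbu's form of the controller and his reduction to $N$ modes, and we replace both parts of the proof. For the first, we rotate each mode against the last one and compute the drift of an explicit weighted sum of squares. For the second, we view the whole solution as the response of a stable system to its first $N$ modes, so that Duhamel's formula and the energy identity suffice. Correcting a Lyapunov function by a small term is a classical device of stochastic averaging \cite{BP}, and the passage from mean square to pathwise stability through the energy identity is in the spirit of Haussmann \cite{Ha}. What shortens the proof is that, for these rotations, the correction can be written down at sight.

One clause of \cite[Theorem 1]{B} must be amended. The estimate $|X(t)|\le Ce^{-\gamma t}|x|$ is stated there with both $\gamma$ and $C$ deterministic. For $C$ this is false whenever the uncontrolled system is unstable (Remark \ref{r:random}). We prove the estimate with a deterministic $\gamma$ and an almost surely finite $C$ that does not depend on $x$.

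\section{The feedback controller and the main result}

Let $H$ be the space of divergence free fields in $L^2(\calo;\rr^d)$ with zero normal trace, let $\calh=H+iH$, and let $P$ be the Leray projector. We write $\ip\cdot\cdot$ and $|\cdot|$ for the scalar product and the norm, both in $L^2$ and in $\cc^N$. The letter $K$ denotes deterministic constants that depend only on the system, the controller and the decay rates under consideration. Put
\[
\cala v=P\bigl(-\nu\Delta v+(f\cdot\nabla)v+(v\cdot\nabla)g\bigr),\qquad
D(\cala)=\calh\cap H^2\cap H^1_0 .
\]

We use the standard properties of this operator (see \cite{B-book} and \cite[Section 1.5]{He}). It satisfies
\begin{equation}\label{e:garding}
\Res\ip{\cala v}{v}\ge\tfrac\nu2|\nabla v|^2-K|v|^2,
\end{equation}
it has compact resolvent, and $-\cala$ generates an analytic semigroup. Its eigenvalues $\lambda_j$, listed with algebraic multiplicity by increasing real part, satisfy $\Res\lambda_j\to\infty$. Fix $N$ such that $\lambda_1,\dots,\lambda_N$ is closed under conjugation and
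\begin{equation}\label{e:N}
a:=\frac{\lambda_1+\dots+\lambda_N}{N}>0 .
\end{equation}
Then $\Res\lambda_{N+1}\ge a$. A multiple eigenvalue may be divided between this list and the rest only if it is semisimple. In particular, the minimal $N$ used in \cite{B} is allowed. There is a splitting $\calh=\calx_u\oplus\calx_s$ into closed subspaces, invariant under $\cala$ and under conjugation, such that $\calx_u$ has dimension $N$ and carries $\lambda_1,\dots,\lambda_N$. The projector $\Pi$ onto $\calx_u$ along $\calx_s$ satisfies, for each $\eta<\Res\lambda_{N+1}$,
\begin{equation}\label{e:stable}
\|e^{-t\cala}(I-\Pi)\|\le Ke^{-\eta t},\qquad t\ge0 .
\end{equation}

Let $A$ be the matrix of $\cala|_{\calx_u}$ in a basis $\varphi_1,\dots,\varphi_N$ chosen so that $A+A^*$ is diagonal. Thus
\begin{equation}\label{e:diag}
\Res\ip{Ay}{y}=\sum_{j=1}^N a_j|y_j|^2,\qquad \sum_{j=1}^N(a_j-a)=0 .
\end{equation}
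If the eigenvalues are semisimple, as assumed in \cite{B}, the eigenvectors form such a basis, with $a_j=\Res\lambda_j$. In all cases we can obtain a real such basis, by starting from any real basis and diagonalizing $A+A^T$ orthogonally. Define the dual modes $\varphi_j^*\in D(\cala^*)$ and the coordinate map $L$ by
\[
\Pi v=\sum_{j=1}^N\ip{v}{\varphi_j^*}\varphi_j,\qquad
Lv=\bigl(\ip{v}{\varphi_j^*}\bigr)_{j=1}^N .
\]
Then $L\cala=AL$ and $\ker L=\calx_s$.

Given $N\times N$ matrices $C^1,\dots,C^M$, Barbu's controller is
\begin{equation}\label{e:R}
R_k(v)=\sum_{i,j=1}^N C^k_{ij}\ip{v}{\varphi_j^*}\phi_i,
\qquad\text{where}\quad \ip{\one_{\calo_0}\phi_i}{\varphi_j^*}=\delta_{ij}.
\end{equation}
The $\phi_i$ are found in the span of the $\varphi_j^*$ by inverting a Gram matrix. So the controller is defined exactly when
\begin{itemize}
\item[(H)] \emph{the restrictions of $\varphi_1^*,\dots,\varphi_N^*$ to $\calo_0$ are linearly independent.}
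\end{itemize}
In \cite{B} this property is quoted from \cite[p.~157]{B-book}. Here it serves only to give a meaning to \eqref{e:R}, and Section \ref{s:real} constructs a controller without it.

Set $B_kv=P(\one_{\calo_0}R_k(v))$. The It\^o form of \eqref{e:pde} is
\begin{equation}\label{e:ito}
dX+\cala X\,dt=\frac12\sum_{k=1}^MB_k^2X\,dt+\sum_{k=1}^MB_kX\,d\beta_k,\qquad X(0)=x .
\end{equation}
Since the $B_k$ are bounded and \eqref{e:garding} holds, this equation has a unique variational solution. The solution is continuous in $\calh$ and obeys It\^o's formula for $|X|^2$ \cite[Theorems 4.2.4 and 4.2.5]{PR}, as well as Duhamel's formula \cite[Chapter 6]{DZ}. From \eqref{e:R} we have
\begin{equation}\label{e:B}
LB_k=C^kL,\qquad |B_kv|\le K|Lv| .
\end{equation}
Hence $y=LX$ solves the finite-dimensional system
\begin{equation}\label{e:y}
dy+Ay\,dt=\sum_{k=1}^MC^ky\circ d\beta_k .
\end{equation}
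With $e_1,\dots,e_N$ the standard basis of $\cc^N$, we choose the real skew-symmetric matrices
\begin{equation}\label{e:C}
C^ky=\sigma\,(y_Ne_k-y_ke_N),\qquad k=1,\dots,M=N-1 .
\end{equation}

\begin{theorem}\label{t:main}
Assume {\rm(H)}, and let $X$ solve \eqref{e:pde} with the controller \eqref{e:R}.
\begin{itemize}
\item[\rm(a)] Let $0<\gamma<a$, and let the $C^k$ be given by \eqref{e:C} with $\sigma^2>8\|A\|^2/(a-\gamma)$. Then there is an almost surely finite random variable $C$ such that, for every $x\in\calh$,
\begin{equation}\label{e:main}
\PP\bigl[\,|X(t)|\le Ce^{-\gamma t}|x|\ \text{ for all }t\ge0\,\bigr]=1 .
\end{equation}
Moreover, $\PP[C>r]\le K/r^2$ for all $r>0$.
\item[\rm(b)] Let the $C^k$ be any matrices for which every solution of \eqref{e:y} is almost surely $O(e^{-\gamma_0t})$, and let $0<\gamma<\min\{\gamma_0,\Res\lambda_{N+1}\}$. Then \eqref{e:main} holds with an almost surely finite $C$ independent of $x$.
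\end{itemize}
\end{theorem}

Part (a) gives stabilization with the same modes and the same number of Brownian motions as in \cite{B}. Part (b) shows that any other stabilizing matrices, such as those of \cite{ACW}, may be used instead.

\subsection{The proof of Theorem \ref{t:main}}

\paragraph{Step 1. The first $N$ modes in case (a).}
Consider the function
\begin{equation}\label{e:V}
V(y)=|y|^2-\frac{2}{\sigma^2}\sum_{k<N}(a_k-a)|y_k|^2=:|y|^2-\ip{Dy}{y},
\end{equation}
where $D$ is real and diagonal. The noise contributes to the generator of \eqref{e:y} the operator
\[
\caln V(y)=\frac12\sum_{k}\frac{d^2}{d\theta^2}V\bigl(e^{\theta C^k}y\bigr)\Big|_{\theta=0}.
\]
The rotations $e^{\theta C^k}$ preserve $|y|^2$. For $k<N$, only the $k$th rotation moves $y_k$, and it sends $y_k$ to $y_k\cos\sigma\theta+y_N\sin\sigma\theta$. Therefore $\caln|y_k|^2=\sigma^2(|y_N|^2-|y_k|^2)$, and \eqref{e:diag} gives
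\begin{equation}\label{e:key}
\caln V=2\sum_{k<N}(a_k-a)\bigl(|y_k|^2-|y_N|^2\bigr)
=2\sum_{j=1}^N(a_j-a)|y_j|^2
=2\Res\ip{Ay}{y}-2a|y|^2 .
\end{equation}
The drift of $V(y(t))$ is thus
\begin{equation}\label{e:drift}
\caln V-2\Res\ip{Ay}{y-Dy}=-2a|y|^2+2\Res\ip{Ay}{Dy}.
\end{equation}

The last term is small when $\sigma$ is large. Precisely, $\|D\|\le\varepsilon:=4\|A\|/\sigma^2$, and the hypothesis on $\sigma$ says that $\mu:=a-2\varepsilon\|A\|>\gamma$. As $0<\mu<a\le\|A\|$, we have $\varepsilon<\frac12$, so $\frac12|y|^2\le V\le\frac32|y|^2$. Also, \eqref{e:drift} is at most
\[
-2(\mu+\varepsilon\|A\|)|y|^2\le-2\mu(1+\varepsilon)|y|^2\le-2\mu V .
\]
Hence $e^{2\mu t}V(y(t))$ is a nonnegative supermartingale, and
\begin{equation}\label{e:ms}
\E|y(t)|^2\le3e^{-2\mu t}|y(0)|^2 .
\end{equation}

\paragraph{Step 2. The first $N$ modes control the solution.}
From now on we treat (a) and (b) together. Let $Z(t)=e^{\gamma t}X(t)$ and fix $c>\|A\|+\gamma$. By \eqref{e:stable}, the semigroup $T(t)=e^{-t(\cala+c\Pi-\gamma)}$ satisfies $\|T(t)\|\le Ke^{-\delta t}$ on all of $\calh$, for some $\delta>0$. With $B_0=c\Pi+\frac12\sum_{k=1}^MB_k^2$, equation \eqref{e:ito} gives
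\[
Z(t)=T(t)x+\int_0^tT(t-s)B_0Z(s)\,ds+\sum_{k=1}^M\int_0^tT(t-s)B_kZ(s)\,d\beta_k(s),
\]
and $|B_kZ|\le K|LZ|$ for $k=0,\dots,M$. Let $\tau\le\infty$ be a stopping time; only $\tau=\infty$ is needed for (a). On the event $\{t\le\tau\}$ we may insert the factor $\one_{s\le\tau}$ in the integrals. The Cauchy--Schwarz inequality and the It\^o isometry then yield
\[
\E\bigl[\one_{t\le\tau}|Z(t)|^2\bigr]\le Ke^{-\delta t}|x|^2
+K\int_0^te^{-\delta(t-s)}\,\E\bigl[\one_{s\le\tau}|LZ(s)|^2\bigr]ds .
\]
Integrating in $t$, we get
\begin{equation}\label{e:L2}
\E\int_0^\tau|Z|^2dt\le K\Bigl(|x|^2+\E\int_0^\tau|LZ|^2dt\Bigr).
\end{equation}

\paragraph{Step 3. The pathwise bound.}
Let $\rho$ be the first time at which $|Z|\ge r$. By It\^o's formula and \eqref{e:garding}, the drift of $|Z|^2$ is at most $K|Z|^2$, and the integrands of its martingale part are bounded before $\rho$. Hence
\[
r^2\,\PP[\rho\le t\wedge\tau]\le\E|Z(t\wedge\tau\wedge\rho)|^2\le|x|^2+K\,\E\int_0^\tau|Z|^2ds .
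\]
Letting $t\to\infty$ and using \eqref{e:L2}, we obtain
\begin{equation}\label{e:tail}
\PP\Bigl[\sup_{t\ge0}|Z(t)|>r\Bigr]\le\PP[\tau<\infty]+\frac K{r^2}\Bigl(|x|^2+\E\int_0^\tau|LZ|^2dt\Bigr).
\end{equation}
In case (a), take $\tau=\infty$. By \eqref{e:ms}, the right-hand side is at most $K|x|^2/r^2$. In case (b), $\int_0^\infty|LZ|^2dt$ is almost surely finite. Take for $\tau$ the first time at which $\int_0^t|LZ|^2ds$ reaches $n$, and let $r\to\infty$ and then $n\to\infty$. In both cases $\sup_t|Z(t)|<\infty$ almost surely.

Finally, let $X^j$ be the solution starting from $\varphi_j$. The $B_k$ vanish on $\calx_s$, so by linearity
\[
X(t)=e^{-t\cala}(I-\Pi)x+\sum_{j=1}^N\ip{x}{\varphi_j^*}X^j(t).
\]
By \eqref{e:stable}, the theorem holds with $C=K\bigl(1+\sum_j\sup_te^{\gamma t}|X^j(t)|\bigr)$. \qed

\section{The design of a real valued controller for an arbitrary control region}\label{s:real}

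This section is a complement; the proof of Theorem \ref{t:main} does not depend on it. If (H) holds, Theorem \ref{t:main} applied in a real basis already gives a real controller, with no assumption of semisimplicity. However, (H) concerns sums of modes with different eigenvalues, and because of the pressure it is not a formal consequence of unique continuation for one eigenfunction. We show that the latter property suffices for stabilization. Assume that $\calo$ is connected. We use three classical results.
\begin{itemize}
\item \emph{Unique continuation} \cite{Ar}. If $v\in H^2_{\rm loc}(\calo;\cc^n)$ satisfies $|\Delta v|\le K(|v|+|\nabla v|)$ almost everywhere and vanishes on a nonempty open set, then $v=0$.
\item \emph{Keldysh's theorem} \cite[Chapter V, \S10]{GK}. If $S$ is positive and self-adjoint, $S^{-1}$ is Hilbert--Schmidt and $S_1S^{-1}$ is compact, then the generalized eigenvectors of $S+S_1$ span a dense subspace. This applies to $\cala^*$, with $S=-\nu P\Delta$.
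\item \emph{Pole assignment} \cite{W}. Let $A$ be a real $N\times N$ matrix and $U$ a subspace with $U+AU+\dots+A^{N-1}U=\rr^N$. Then every conjugation invariant set of $N$ complex numbers is the spectrum of $A-F$ for some real $F$ with range in $U$.
\end{itemize}

Take a real basis of $\calx_u$, no longer subject to \eqref{e:diag}, and set
\[
U=\{LP(\one_{\calo_0}\phi):\phi\in L^2(\calo;\rr^d)\}\subset\rr^N,\qquad m=\dim U .
\]
A vector $z\in\cc^N$ is orthogonal to $U$ if and only if $\sum_jz_j\varphi_j^*$ vanishes on $\calo_0$. So $m$ is the dimension of the span of the restrictions of the $\varphi_j^*$ to $\calo_0$, and (H) means that $m=N$. By Keldysh's theorem, $m\to\infty$ as $N\to\infty$. Enlarging $N$ if necessary, we assume that $m\ge2$.

We first check that $U+AU+\dots+A^{N-1}U=\rr^N$. This is the usual controllability step of deterministic stabilization \cite{BT,BaT}. If it fails, $A^T$ has an eigenvector $z\in\cc^N$ orthogonal to $U$. Then $\psi=\sum_jz_j\varphi_j^*\in H^2$ is an eigenfunction of $\cala^*$ that vanishes on $\calo_0$. It satisfies
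\[
\nu\Delta\psi=-(f\cdot\nabla)\psi+Q\psi+\nabla q,\qquad\nabla\cdot\psi=0,
\]
with a matrix $Q\in C^1(\overline\calo)$. Let $w_{ij}=\partial_i\psi_j-\partial_j\psi_i$. Taking the curl removes $q$ and gives the pointwise bound $|\Delta w|\le K(|\nabla w|+|\nabla\psi|+|\psi|)$; in particular $w\in H^2_{\rm loc}$. Also $\Delta\psi_j=\sum_i\partial_iw_{ij}$. Unique continuation applied to $v=(\psi,w)$ gives $\psi=0$, a contradiction.

By pole assignment, we can therefore write $A=aI+J+F$, where $F$ has range in $U$ and $J$ is real with simple eigenvalues on the imaginary axis. Taking traces gives $\operatorname{Tr}F=0$. Change the real basis so that $J$ is skew-symmetric. By a further orthogonal change, arrange that $U=\operatorname{span}\{e_1,\dots,e_m\}$ and that the upper left $m\times m$ block of $F+F^T$ is diagonal. For $y\in\rr^N$ we then have
\[
\ip{Ay}{y}-a|y|^2=\sum_{j\le m}\bigl(b_jy_j^2+y_j\ell_j\bigr),\qquad\sum_{j\le m}b_j=0,
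\]
where each $\ell_j$ is a linear function of $y_{m+1},\dots,y_N$. Choose real $\phi_i$ with $LP(\one_{\calo_0}\phi_i)=e_i$ for $i\le m$, and define
\begin{equation}\label{e:Rreal}
R_k(v)=\sigma\bigl(\ip{v}{\varphi_m^*}\phi_k-\ip{v}{\varphi_k^*}\phi_m\bigr),\qquad k=1,\dots,M=m-1 .
\end{equation}
Then \eqref{e:B} and \eqref{e:y} hold with $C^ky=\sigma(y_me_k-y_ke_m)$.

These rotations leave each $\ell_j$ unchanged. Moreover, $\caln y_k=-\frac{\sigma^2}2y_k$ for $k<m$, and $\caln y_m=-\frac{\sigma^2}2(m-1)y_m$. Computing the squares as in Step 1, we find that
\[
V(y)=|y|^2-\frac2{\sigma^2}\Bigl(\sum_{k<m}\bigl(b_ky_k^2+2y_k\ell_k\bigr)+\frac{2}{m-1}\,y_m\ell_m\Bigr)
\]
satisfies $\caln V=2\ip{Ay}{y}-2a|y|^2$. Hence \eqref{e:drift} holds with a symmetric matrix $D=O(\sigma^{-2})$. Given $0<\gamma<\mu<a$, the bound \eqref{e:ms} follows for large $\sigma$. Steps 2 and 3 use the controller only through \eqref{e:B} and \eqref{e:ms}, so we have proved the following.

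\begin{theorem}\label{t:real}
Let $\calo$ be connected and let $\calo_0$ be any nonempty open subset. Take $N$ as in \eqref{e:N} and large enough that $m\ge2$, and let $0<\gamma<a$. For all sufficiently large $\sigma$, the solutions of \eqref{e:pde} with the real controller \eqref{e:Rreal} and $x\in H$ satisfy \eqref{e:main}, where $C$ is independent of $x$ and $\PP[C>r]\le K/r^2$.
\end{theorem}

\begin{remark}\label{r:random}
If $\Res\lambda_1\le0$, then no choice of the matrices $C^k$ gives \eqref{e:main} with deterministic $C$ and $\gamma>0$. Suppose otherwise, and let $x\in\calx_u$ be an eigenvector for $\lambda_1$. (By linearity, a bound for real data implies one for complex data.) For each $t_0>0$, the law of $y=LX$ in $C([0,t_0];\cc^N)$ is then carried by the closed set of paths with
\[
|y(t_0)|\le\|L\|\,Ce^{-\gamma t_0}|x| .
\]
By the Stroock--Varadhan theorem \cite{SV}, the support of this law contains every solution of \eqref{e:y} in which the $\beta_k$ are replaced by smooth functions. Taking these functions to be zero gives the path $e^{-\lambda_1t}Lx$. Hence $0<|Lx|\le\|L\|\,Ce^{-\gamma t_0}|x|$ for every $t_0$, which is absurd. On the other hand, the tail bound in Theorem \ref{t:main}(a) shows that the deterministic constant $(K/\alpha)^{1/2}$ works with probability at least $1-\alpha$.
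\end{remark}

\section{Conclusions}

Whenever Barbu's controller is defined, its stabilizing effect with the rotations \eqref{e:C} follows from the identity \eqref{e:key}: on the function \eqref{e:V}, the noise replaces each modal rate $a_j$ by the positive mean $a$, up to an error of order $\sigma^{-2}$. Duhamel's formula and the energy identity carry this decay over to the full system, almost surely and with a random prefactor. Neither ergodic theory nor eigenvalue asymptotics is needed, and the first $N$ eigenvalues need not be semisimple.

\end{document}
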